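\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{B\ignorespaces}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\en}{\varepsilon_n}

\title{Optimal estimation with response-dependent missing labels\\ when the detection mechanism is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor that overlooks small events records them as zeros, which cannot be told apart from cases where nothing happened. Song, Raskutti and Willett (2021) modeled such data by an occurrence-magnitude mixture. They obtained a nearly parametric error bound when the detection probability is a known exponential distribution function, the data are bounded, and sufficiently few events are missed. We remove these three restrictions and the logarithmic factors. For an unknown measurable detection function, we construct estimating equations that, with high probability, have exactly one solution. A first-order algorithm converges to it geometrically from any starting point in the search region. With $n$ samples and $p$ features, its error at confidence $1-\delta$ is of order $\sqrt{(p+\log(1/\delta))/(n\gamma)}$, where $\gamma$ is an average detection probability. This rate is minimax optimal in $n,p,\delta$, and also in $\gamma$ for concave detection functions, even among estimators that know the mechanism. We further prove that the original likelihood estimator attains this rate at every level of missingness, but that its objective can have spurious local minimizers when detection is rare.
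\end{abstract}

\section{Introduction}
Whether an event enters a dataset often depends on how large it is. A small wildfire may leave no trace in a satellite image, and a mild infection may never be tested. The resulting record is a zero, with no indication that a value is missing. An analyst who takes these zeros at face value will underestimate how often events occur and overestimate their size.

\citet{SRW} introduced the PU-OMM model for this situation. Occurrence follows a logistic regression with parameter $\theta_0$, magnitude follows an exponential regression with parameter $\beta_0$, and an event of size $y$ is detected with probability $\Gamma(y)$. Their main result (their Theorem 2) takes $\Gamma(y)=1-e^{-\lambda y}$ with $\lambda$ known. It states that, for $n\ge Cp\log p$, the negative log-likelihood has a unique local minimizer in a ball, with error of order $\sqrt{p\log(n)\log(1/\delta)/n}$. It requires bounded features, bounded standardized responses, and a sufficiently large $\lambda$.

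The detection curve describes the events that were not recorded, so it is seldom known, and the correction matters most when many events are lost. We show that both parameters can be estimated efficiently, at the optimal rate, without a model for $\Gamma$ and at any level of missingness. The method has two ingredients. First, the memoryless property of the exponential law gives bounded weights under which $\Gamma$ enters the relevant moments at the true parameter through only two scalars. Second, balancing the weighted features removes these scalars and makes the remaining equation point toward the truth throughout the search region.

\subsection{Related Work}

\noindent{\bf Positive-unlabeled and zero-inflated models:} The closest work is \citet{SRW}, and we know of no later improvement of its guarantees. For binary responses with a logistic detection model, \citet{FMRT} and \citet{TEY} establish identifiability up to an exchange of the two coefficient vectors. Here the detection function is nonparametric and acts on the latent magnitude.

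\vspace{1em}
\noindent{\bf Unspecified missingness mechanisms:} It is classical that a mechanism depending only on the response can be eliminated, by conditioning on pairs \citep{LQ} or on the response \citep{TLR,ZS}, or by semiparametric projection \citep{ZM}. Our model fits that framework if every zero is regarded as missing. These papers prove asymptotic normality in fixed dimension under regularity conditions. They do not give finite-sample bounds or globally convergent algorithms for our model. \citet{NZL} analyze a high-dimensional pairwise likelihood, which is convex because the link is canonical. Our magnitude link is not canonical, and conditioning on pairs of detected events eliminates $\theta_0$ together with $\Gamma$.

\vspace{1em}
\noindent{\bf Learning under truncation:} \citet{KMKC} study linear regression with an unknown truncation set. \citet{ZAKS} show that truncated Cox regression has a unique population stationary point when the baseline hazard and the inclusion probabilities are known. Like them, we use the monotonicity of the mean under exponential tilting.

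\vspace{1em}
\noindent{\bf Weighting and non-convex estimation:} Our balancing step is a form of calibration \citep{DS}. Weighting observations so as to cancel an interaction is the idea behind interaction screening \citep{VMLC}. Following a monotone estimating function in place of a non-convex gradient is familiar from GLM-tron \citep{KKKS}. We pass from the population to the sample by the strategy of \citet{MBM}, which \citet{SRW} also use, with chaining to avoid logarithmic factors.

\subsection{Contributions}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item The triple $(\beta_0,\theta_0,\Gamma)$ is identifiable (Theorem~\ref{t:id}).
\item Our main result gives, for unknown $\Gamma$, estimating equations with a unique solution and an error bound free of logarithmic factors (Theorem~\ref{t:main}).
\item An iteration costing $O(np)$ per step converges geometrically to this solution (Theorem~\ref{t:alg}).
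\item A matching lower bound holds even when $\Gamma$ is known (Theorem~\ref{t:low}).
\item The likelihood estimator of \citet{SRW} satisfies the optimal bound under their design assumption alone (Theorem~\ref{t:mle}). Its objective, however, can have more than one local minimizer (Theorem~\ref{t:spur}).
\end{enumerate}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The closed ball of radius $r$ about the origin in $\R^p$ is $\B(r)$, and $\mathcal P_r$ is the projection onto it. We put $\sigma(s)=(1+e^{-s})^{-1}$, $s_+=\max(s,0)$ and $a\wedge b=\min(a,b)$. Sample and population averages are $P_n$ and $P$, and $D$ denotes a Jacobian. Unless stated otherwise, $c$ and $C$ are positive constants that may change between lines and depend only on $(K,\kappa,r,T,A)$ in Assumptions B\ref{b1} and B\ref{b2}.

\section{Model and Algorithm}
\subsection{Problem Set-up}
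Given features $\x\in\R^p$, an event occurs with probability $\sigma(\x^\top\theta_0)$. Its size $Y$ then has density $g(\cdot|\x;\beta_0)$, where
\[
g(y|\x;\beta)=e^{-\x^\top\beta}\exp(-ye^{-\x^\top\beta}),\qquad y>0.
\]
It is detected with probability $\Gamma(Y)$, for a measurable $\Gamma:(0,\infty)\to[0,1]$. We observe $Z=Y$ if an event occurs and is detected, and $Z=0$ otherwise. Thus, given $\x$, the law of $Z$ has density
\begin{equation}\label{e:model}
\sigma(\x^\top\theta_0)\,g(z|\x;\beta_0)\,\Gamma(z)\qquad\text{on } z>0,
\end{equation}
and the remaining mass is at zero. The data $(\x_i,z_i)_{i=1}^n$ are independent copies of $(\x,Z)$. We write $\omega=(\beta,\theta)$.

\subsection{Estimating equations and identifiability}

\noindent{\bf Identifiability.} It suffices that the features fall on both sides of every hyperplane through the origin.

\begin{theorem}\label{t:id}
Suppose that $\P(\x^\top u>0)>0$ for every $u\ne0$ and that $\Gamma$ is not almost everywhere zero. Then the law of $(\x,Z)$ determines $\beta_0$, $\theta_0$ and, up to a null set, $\Gamma$.
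\end{theorem}

\noindent{\bf Choice of weights.} Fix a reference size $T>0$ for which $\gamma:=T^{-1}\int_0^T\Gamma(y)\,dy$ is positive. Define
\[
w(s,z)=\ind\{0<z\le T\}\exp\{-(T-z)e^{-s}\},\qquad k(s)=Te^{-s}\exp(-Te^{-s}).
\]
For $0<z\le T$, the weight $w(s,z)$ is the probability that an exponential variable with mean $e^s$ exceeds $T$, given that it exceeds $z$. Let $\nu$ be the probability measure on $[0,T)$ with density $\Gamma(T-y)/(T\gamma)$, and let $\zeta=e^{-\x^\top\beta_0}-e^{-\x^\top\beta}$. Substituting $y=T-z$ in \eqref{e:model} gives, for bounded $h$,
\begin{equation}\label{e:key}
\E[w(\x^\top\beta,Z)h(T-Z)\,|\,\x]=\gamma\,\sigma(\x^\top\theta_0)\,k(\x^\top\beta_0)\int h(y)e^{y\zeta}\,\nu(dy).
\end{equation}
At $\beta=\beta_0$ the integral does not depend on $\x$. We introduce a balancing vector $v\in\R^p$ and set
\begin{align*}
H_n(\beta,v)&=\frac1{n\gamma}\sum_{i=1}^n w(\x_i^\top\beta,z_i)\,\sigma(\x_i^\top v)\,\x_i,\\
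G_n(\beta,v)&=\frac1{n\gamma}\sum_{i=1}^n (T-z_i)\,w(\x_i^\top\beta,z_i)\,\sigma(\x_i^\top v)\,\x_i,\\
J_n(\beta,v,\theta)&=\frac1n\sum_{i=1}^n \sigma(\x_i^\top\theta)\,k(\x_i^\top\beta)\,\sigma(\x_i^\top v)\,\x_i.
\end{align*}
The estimator $\widehat\omega=(\widehat\beta,\widehat\theta)$ is obtained by solving
\begin{equation}\label{e:sys}
H_n(\beta,v)=0,\qquad G_n(\beta,v)=0,\qquad J_n(\beta,v,\theta)=0.
\end{equation}
The factor $1/\gamma$ is a normalization for the analysis and does not affect the solutions.

\subsection{Algorithm}
Let $N=\#\{i:0<z_i\le T\}$ and $\rho_n=n\gamma/N$. In $\rho_nH_n$ and $\rho_nG_n$ the unknown $\gamma$ cancels, so Algorithm~\ref{alg} can be run on the data alone. The smaller step for $\beta$ lets the balancing vector keep up with it.

\begin{algorithm}[htbp]
\KwIn{Data, reference size $T$, radius $r$, step size $\eta$, and $\beta^0,v^0,\theta^0\in\B(2r)$}
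\For{$t=0,1,2,\ldots$}{
$\beta^{t+1}=\mathcal P_{2r}\big(\beta^t-\eta^2\rho_nG_n(\beta^t,v^t)\big)$\;
$v^{t+1}=v^t-\eta\rho_nH_n(\beta^t,v^t)$\;
$\theta^{t+1}=\mathcal P_{2r}\big(\theta^t-\eta J_n(\beta^t,v^t,\theta^t)\big)$\;
}
\caption{Balanced iteration}\label{alg}
\end{algorithm}

\section{Theoretical Guarantees}
We use one assumption on the design and parameters, and one on detection.

\begin{assumption}\label{b1}
(Random design) There are $K,\kappa>0$ such that, for every unit vector $u$,
\[
\E\exp\{(\x^\top u)^2/K^2\}\le2,\qquad \E(\x^\top u)_+\ge\kappa.
\]
The parameters satisfy $\beta_0,\theta_0\in\B(r)$.
\end{assumption}

The design condition is weaker than Assumption A2 of \citet{SRW}, which asks for the same tail bound, $\E\x=0$, and $\E\x\x^\top\succeq C_\lambda I$. Indeed, under A2, H\"older's inequality for $s=\x^\top u$ gives
\[
2\E s_+=\E|s|\ge(\E s^2)^{3/2}/(\E s^4)^{1/2}\ge C_\lambda^{3/2}/(\sqrt2K^2).
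\]

\begin{assumption}\label{b2}
(Detection) We have $\gamma>0$, and $\Gamma(y)\le A\gamma$ for $0<y\le T$.
\end{assumption}

Every $\Gamma$ that is not almost everywhere zero satisfies B\ref{b2} for large enough $T$, with $A=1/\gamma$. Neither continuity nor monotonicity is needed. A hard threshold at $y_0<T$ has $A=T/(T-y_0)$. A nonzero concave $\Gamma$ is nondecreasing and satisfies $\Gamma(y)\ge y\Gamma(1)$ on $(0,1]$. Hence all concave detection functions are covered by $T=1$ and $A=2$, with $\Gamma(1)/2\le\gamma\le\Gamma(1)$. In particular,
\begin{equation}\label{e:lam}
(\lambda\wedge1)/4\le\gamma\le\lambda\wedge1\qquad\text{for }\Gamma(y)=1-e^{-\lambda y},\ T=1.
\end{equation}

We do not use the other three assumptions of \citet{SRW}: a positive feature density and linearly independent parameters (A1), boundedness (A3), and limited missingness (A4). Removing A3 matters for two reasons. The variable $Ye^{-\x^\top\beta_0}$, which A3 bounds, is unbounded in the exponential model. Also, $\|\x\|\le C_X$ and A2 force $C_X^2\ge pC_\lambda$, so constants that depend on $C_X$ grow with the dimension.

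Let $H,G,J$ be the expectations of $H_n,G_n,J_n$. We begin with the population equations.

\begin{proposition}\label{p:pop}
Assume B\ref{b1} and B\ref{b2}. For each $\beta\in\B(2r)$, the equation $H(\beta,v)=0$ has a unique solution $v(\beta)$. There is a constant $\alpha>0$ such that $F(\beta):=G(\beta,v(\beta))$ satisfies
\begin{equation}\label{e:mono}
\langle F(\beta),\beta-\beta_0\rangle\ge\alpha\|\beta-\beta_0\|^2\qquad\text{for all }\beta\in\B(2r).
\end{equation}
Moreover, $F(\beta_0)=0$ and $J(\beta_0,v(\beta_0),\theta_0)=0$.
\end{proposition}

The reason for \eqref{e:mono} is that, where $H=0$, we may subtract from $G$ any multiple of $H$, including one that depends on $\Gamma$. For the right multiple, the integrand in \eqref{e:mono} is nonnegative at every $\x$.

Our statistical and algorithmic guarantees are stated in terms of
\[
\en=\sqrt{\frac{p+\log(1/\delta)}{n\gamma}},\qquad 0<\delta\le1/2.
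\]
All proofs are in the Supplementary Material.

\begin{theorem}\label{t:main}
Assume B\ref{b1} and B\ref{b2}, and let $n\gamma\ge C(p+\log(1/\delta))$. With probability at least $1-\delta$, the system \eqref{e:sys} has exactly one solution $(\widehat\beta,\widehat v,\widehat\theta)$ in $\B(2r)\times\R^p\times\R^p$, and
\[
\|\widehat\omega-\omega_0\|\le C\en.
\]
\end{theorem}

\begin{theorem}\label{t:alg}
Under the conditions of Theorem~\ref{t:main}, and on the same event, the following holds for every $0<\eta\le c$ and all $\beta^0,v^0,\theta^0\in\B(2r)$. The iterates $\omega^t=(\beta^t,\theta^t)$ of Algorithm~\ref{alg} satisfy
\[
\|\omega^t-\widehat\omega\|\le C(1-c\eta^2)^t.
\]
\end{theorem}

With a constant step size, error $C\en$ is therefore reached in $O(np\log n)$ operations. The next result shows that knowing $\Gamma$ would not improve the rate.

\begin{theorem}\label{t:low}
Fix a known feature distribution as in B\ref{b1} and a known $\Gamma$ with $\phi_0:=\int_0^\infty\Gamma(y)e^{-y}dy>0$. For every $0<\delta\le1/8$ and every estimator $\widetilde\omega$, there are $\beta_0,\theta_0\in\B(r)$ such that
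\[
\P\left(\|\widetilde\omega-\omega_0\|\ge c_0\min\left\{r,\ \frac1K\sqrt{\frac{p+\log(1/\delta)}{n\phi_0}}\right\}\right)\ge\delta,
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

Thus Theorem~\ref{t:main} is optimal in $n,p,\delta$ for every fixed $\Gamma$. For concave $\Gamma$ and $T=1$, Jensen's inequality gives $\phi_0\le\Gamma(1)\le2\gamma$, so it is optimal in $\gamma$ as well. By \eqref{e:lam}, the minimax rate in the model of \citet{SRW} is $\sqrt{(p+\log(1/\delta))/(n(\lambda\wedge1))}$, whether or not $\lambda$ is known.

\paragraph{The likelihood estimator:} For known $\Gamma(y)=1-e^{-\lambda y}$, \citet{SRW} minimize the negative log-likelihood $\Ln(\omega)=P_n\ell_\omega$. With $s=\x^\top\beta$, $b=\x^\top\theta$ and $U=\ind\{z>0\}$, and up to a term free of $\omega$,
\begin{equation}\label{e:loss}
\ell_\omega=-(1-U)\log\{1-\sigma(s+\log\lambda)\sigma(b)\}+U\{s-\log\sigma(b)\}+ze^{-s}.
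\end{equation}
Their error bound extends to all $\lambda$, without the logarithmic loss.

\begin{theorem}\label{t:mle}
Assume B\ref{b1}. Let $\Gamma(y)=1-e^{-\lambda y}$ for any $\lambda>0$, and take $T=1$, $A=2$. If $n\gamma\ge C(p+\log(1/\delta))$, then with probability at least $1-\delta$, every $\omega\in\B(2r)^2$ with $\Ln(\omega)\le\Ln(\omega_0)$ satisfies $\|\omega-\omega_0\|\le C\en$.
\end{theorem}

This covers every global minimizer over any subset of $\B(2r)^2$ that contains $\omega_0$. Uniqueness of the local minimizer does not extend, so the system \eqref{e:sys} is useful even when $\Gamma$ is known.

\begin{theorem}\label{t:spur}
For every $p\ge2$ there are linearly independent $\beta_0,\theta_0$ and a mean-zero sub-Gaussian design with an everywhere positive density for which the following holds. For each sufficiently small $\lambda>0$, with probability tending to one as $n\to\infty$, the function $\Ln$ has a local minimizer $\omega$ with $\|\omega\|<2\|\omega_0\|$ and $\|\omega-\omega_0\|>1$.
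\end{theorem}

\section{Discussion and Conclusion}
In the occurrence-magnitude model, an unknown detection mechanism costs only a constant factor in estimation error, and the optimal rate is attained in nearly linear time.

Some limitations remain. We have not optimized the constants, which deteriorate quickly with $K$, $1/\kappa$, $r$ and $T$, and we report no numerical experiments. The estimator discards the sizes of events larger than $T$, and we do not claim semiparametric efficiency. Finally, B\ref{b1} excludes an intercept, as does the mean-zero assumption of \citet{SRW}. Some restriction of this kind is necessary: if $\x\equiv1$, then \eqref{e:model} depends on $\theta_0$ and $\Gamma$ only through $\sigma(\theta_0)\Gamma$. Optimal rates for models with both intercepts and nonzero slopes are left open.

\newpage
\appendix
\begin{center}{\bfseries SUPPLEMENTARY MATERIAL}\end{center}
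\section{Proofs}

\subsection{Proof of Theorem \ref{t:id}}
Suppose that $(\beta,\theta,\widetilde\Gamma)$ gives the same law as $(\beta_0,\theta_0,\Gamma)$. By \eqref{e:model}, the sets $\{\Gamma>0\}$ and $\{\widetilde\Gamma>0\}$ agree up to a null set. For almost every $\x$, and almost every $z$ in this set,
\[
\log\frac{\Gamma(z)}{\widetilde\Gamma(z)}=\log\frac{\sigma(\x^\top\theta)}{\sigma(\x^\top\theta_0)}-\x^\top(\beta-\beta_0)+z\big(e^{-\x^\top\beta_0}-e^{-\x^\top\beta}\big).
\]
The set has positive measure, so the slope and intercept of this affine function of $z$ are almost surely constant in $\x$. The slope has the sign of $\x^\top(\beta-\beta_0)$, which takes both signs with positive probability unless $\beta=\beta_0$. Hence $\beta=\beta_0$. The intercept then has the sign of $\x^\top(\theta-\theta_0)$, so $\theta=\theta_0$ in the same way. It follows that $\widetilde\Gamma=\Gamma$ almost everywhere. \qed

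\subsection{Proof of Proposition \ref{p:pop}}
By B\ref{b1}, $\E(\x^\top u)^{2j}\le j!K^{2j}$ for unit $u$ and $j\ge1$. For all $a,a'\in\R^p$, the Cauchy--Schwarz and Young inequalities give
\begin{equation}\label{e:mom}
\E|\x^\top a|^j|\x^\top a'|^j\le j!\,(K^2\|a\|\|a'\|)^j,\qquad \E e^{|\x^\top a|}\le2e^{K^2\|a\|^2/4}.
\end{equation}
Given at most four vectors $a_j\in\B(r')$, we call $\mathcal B=\{\max_j|\x^\top a_j|\le4K^2r'/\kappa\}$ their \emph{bulk}. The radius $r'$ will always be a constant.

\begin{lemma}\label{l:bulk}
We have $\P(\mathcal B)\ge3/4$. For every $a\in\R^p$,
\[
\E[(\x^\top a)_+\ind_{\mathcal B}]\ge\kappa\|a\|/2,\qquad \E[(\x^\top a)^2\ind_{\mathcal B}]\ge\kappa^2\|a\|^2/4.
\]
\end{lemma}
\begin{proof}
Markov's inequality gives $\P(\mathcal B^c)\le\kappa^2/(4K^2)\le1/4$. By Cauchy--Schwarz, $\E[(\x^\top a)_+\ind_{\mathcal B^c}]\le\kappa\|a\|/2$. This proves the first bound, and Jensen's inequality gives the second.
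\end{proof}

\begin{lemma}\label{l:zero}
Let $\Phi:\R^p\to\R^p$ be the gradient of a convex $C^2$ function. Suppose that $D\Phi\succ0$ on a closed ball centered at $y_0$, and that $\langle\Phi(y),y-y_0\rangle>0$ on its boundary. Then $\Phi$ has exactly one zero in $\R^p$, and it lies inside the ball.
\end{lemma}
\begin{proof}
The minimum of the convex function over the ball is attained in the interior. It is a strict local minimum, and hence the only stationary point.
\end{proof}

Put $\Lambda(\zeta)=\int e^{y\zeta}\nu(dy)$ and $m=\Lambda'/\Lambda$. With $\zeta$ as in \eqref{e:key}, define $q_\beta=\sigma(\x^\top\theta_0)k(\x^\top\beta_0)\Lambda(\zeta)$. Then \eqref{e:key} gives
\begin{equation}\label{e:HG}
H(\beta,v)=\E[q_\beta\,\sigma(\x^\top v)\,\x],\qquad G(\beta,v)=\E[q_\beta\,m(\zeta)\,\sigma(\x^\top v)\,\x].
\end{equation}
By B\ref{b2},
\begin{equation}\label{e:det}
0<\gamma q_\beta=\E[w(\x^\top\beta,Z)|\x]\le\P(0<Z\le T|\x)\le A\gamma.
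\end{equation}

Let $\beta\in\B(2r)$. On the bulk of $(\beta,\beta_0,\theta_0)$ we have $|\zeta|\le C$ and $q_\beta\ge c$. Since $s\sigma(s)\ge s_+-1$, Lemma~\ref{l:bulk} gives $\langle H(\beta,v),v\rangle\ge c\|v\|-A$. We can therefore fix a constant $R\ge2r$ such that
\begin{equation}\label{e:coer}
\langle H(\beta,v),v\rangle\ge2\qquad\text{for }\beta\in\B(2r),\ \|v\|\ge R/2.
\end{equation}
On $\Omega:=\B(2r)\times\B(R)\times\B(2r)$, the same lemma gives
\begin{equation}\label{e:curv}
\begin{split}
D_vH&=\E[q_\beta\,\sigma'(\x^\top v)\,\x\x^\top]\succeq cI,\\
D_\theta J&=\E[\sigma'(\x^\top\theta)k(\x^\top\beta)\sigma(\x^\top v)\,\x\x^\top]\succeq cI.
\end{split}
\end{equation}
The map $H(\beta,\cdot)$ is the gradient of the convex function $v\mapsto\E[q_\beta\log(1+e^{\x^\top v})]$. By Lemma~\ref{l:zero} it has a unique zero $v(\beta)$, and $\|v(\beta)\|<R/2$.

The derivative $m'(\zeta)$ is the variance of the law $e^{y\zeta}\nu(dy)/\Lambda(\zeta)$, whose density is at most $Ae^{T|\zeta|}/T$. A density bounded by $M$ has variance at least $1/(12M^2)$, so
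\[
m'(\zeta)\ge T^2e^{-2T|\zeta|}/(12A^2).
\]
Let $\Delta=\beta-\beta_0$. Subtracting $m(0)H(\beta,v(\beta))=0$ from $G(\beta,v(\beta))$ in \eqref{e:HG}, we obtain
\[
\langle F(\beta),\Delta\rangle=\E\big[q_\beta\,\sigma(\x^\top v(\beta))\,\{m(\zeta)-m(0)\}\,\x^\top\Delta\big].
\]
The integrand is nonnegative, because $m$ is increasing and $\zeta$ has the sign of $\x^\top\Delta$. On the bulk of $(\beta,\beta_0,\theta_0,v(\beta))$ we have $c|\x^\top\Delta|\le|\zeta|\le C$, so there the integrand is at least $c(\x^\top\Delta)^2$. Lemma~\ref{l:bulk} now proves \eqref{e:mono}.

At $\beta=\beta_0$ we have $\zeta=0$. Thus $G(\beta_0,v)=m(0)H(\beta_0,v)$ and $J(\beta_0,v,\theta_0)=H(\beta_0,v)$, and both vanish at $v(\beta_0)$. \qed

\subsection{Proof of Theorem \ref{t:main}}
The sample size condition allows us to assume that $\en$ is below any given constant. We take $\tau=\log(C/\delta)\ge1$, with $C$ large enough for the finitely many union bounds below. Then $p+\tau\le Cn\gamma\en^2$.

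We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM}. If $P|f|^j\le j!\rho M^j$ for all integers $j\ge2$, then for $y>0$,
\begin{equation}\label{e:bern}
\P\Big(|(P_n-P)f|>2M\sqrt{\rho y/n}+My/n\Big)\le2e^{-y}.
\end{equation}
The next lemma is a standard chaining bound, proved here to record the dependence on $\rho$.

\begin{lemma}\label{l:chain}
Let $M\ge1$, and let $f_a$ depend continuously on $a$ in a subset of the ball of radius $M$ in $\R^d$. Suppose that, for all $a,a'$ and all integers $j\ge2$,
\[
P|f_a|^j\le j!\rho M^j,\qquad P|f_a-f_{a'}|^j\le j!\rho(M\|a-a'\|)^j.
\]
If $n\rho\ge d+\tau$, then with probability at least $1-e^{-\tau}$,
\[
\sup_a|(P_n-P)f_a|\le C_0M^2\sqrt{\rho(d+\tau)/n},
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
For $l\ge0$, choose an $M2^{-l}$-net of the index set with at most $(3\cdot2^l)^d$ points, and let $a_l$ be a net point nearest to $a$. Then $f_a=f_{a_0}+\sum_{l\ge1}(f_{a_l}-f_{a_{l-1}})$, pointwise and in $L^2(P)$. There are at most $(9\cdot4^l)^d$ possible terms at level $l$, and each satisfies the hypothesis of \eqref{e:bern} with scale $3M^22^{-l}$. Apply \eqref{e:bern} with $y_l=4(l+1)(d+\tau)$. The total failure probability is at most $\sum_l2(9\cdot4^l)^de^{-y_l}\le e^{-\tau}$. Summing the deviations over $l$, and using $d+\tau\le n\rho$, proves the claim.
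\end{proof}

\begin{lemma}\label{l:unif}
On $\Omega$, the maps $H,G,J$ and their Jacobians are bounded by $C$ and are $C$-Lipschitz. With probability at least $1-\delta$, we have $c\le\rho_n\le C$ and, for each $\Phi\in\{H,G,J\}$,
\[
\sup_\Omega\|\Phi_n-\Phi\|\le C\en,\qquad \sup_\Omega\|D\Phi_n-D\Phi\|\le C\sqrt{\en}.
\]
\end{lemma}
\begin{proof}
The function $\Psi(s)=\exp(-e^{-s})$ is bounded and has bounded derivatives of every order. For $0<z<T$ we have $w(s,z)=\Psi(s-\log(T-z))$, while $w(s,T)=1$ and $k(s)=\Psi'(s-\log T)$. Hence each $\Phi_n$ has the form
\[
\rho^{-1}P_n[\varphi(\x^\top\beta,\x^\top v,\x^\top\theta;z)\,\x],
\]
where $\varphi$ and its first and second derivatives in the three linear predictors are bounded by $CV$. Here $(\rho,V)=(\gamma,\ind\{0<z\le T\})$ for $H$ and $G$, and $(\rho,V)=(1,1)$ for $J$. In both cases $\E[V|\x]\le A\rho$, by \eqref{e:det} and $A\ge1$. The first assertion follows, since linear forms in $\x$ have bounded moments up to order three.

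Consider $f=\varphi\,\x^\top u$, indexed by $(\beta,v,\theta,u)\in\Omega\times\B(1)$. Its increment between two indices is at most a sum of four terms $CV|\x^\top a||\x^\top a'|$ or $CV|\x^\top a|$. In these terms, $\|a\|$ is at most the distance between the indices and $\|a'\|\le1$. By \eqref{e:mom}, Lemma~\ref{l:chain} applies with $M=C$ and $d=4p$. It gives $\sup_\Omega\|\Phi_n-\Phi\|\le C\en$.

For the Jacobians we must control $\varphi'\,(\x^\top u)(\x^\top u')$ over $\Omega$ and $u,u'\in\B(1)$, where $\varphi'$ is a first partial derivative. For $L\ge1$, let $[s]_L$ be the projection of $s$ onto $[-L,L]$. The factor $L^{-1}\varphi'[\x^\top u']_L$ is bounded by $CV$ and is $CV$-Lipschitz in its four linear predictors. The preceding argument, with $d=5p$, therefore gives
\[
\sup\big|(P_n-P)\{\varphi'\,(\x^\top u)[\x^\top u']_L\}\big|\le C\rho L\en.
\]
The remainder is bounded in absolute value by $Cf_{u,u'}$, where $f_{u,u'}=V|\x^\top u|(|\x^\top u'|-L)_+$. This class satisfies Lemma~\ref{l:chain} with a constant $M$ independent of $L$. Also $Pf_{u,u'}\le C\rho/L$, since $(|s|-L)_+\le s^2/L$. The remainder thus contributes at most $C\sup(P_n+P)f_{u,u'}\le C\rho(\en+1/L)$. Taking $L=\en^{-1/2}$ gives the Jacobian bound.

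Finally, \eqref{e:det} and Lemma~\ref{l:bulk} give $c\gamma\le\P(0<Z\le T)\le A\gamma$. By \eqref{e:bern}, $N/n$ is within $C\gamma\en$ of this probability, so $c\le\rho_n\le C$.
\end{proof}

We work on the event of Lemma~\ref{l:unif}. On it, $H_n,G_n,J_n$ are bounded and Lipschitz on $\Omega$, and \eqref{e:curv} holds for $H_n$ and $J_n$ with a smaller constant.

\paragraph{Step 1: the balancing vector.} By \eqref{e:coer},
\begin{equation}\label{e:coern}
\langle H_n(\beta,v),v\rangle\ge1\qquad\text{for }\beta\in\B(2r),\ R/2\le\|v\|\le R.
\end{equation}
The map $H_n(\beta,\cdot)$ is also the gradient of a convex function. By Lemma~\ref{l:zero}, it has a unique zero $v_n(\beta)$ in $\R^p$, and $\|v_n(\beta)\|<R/2$. Strong monotonicity on $\B(R)$ gives
\[
\|v_n(\beta)-v(\beta)\|\le C\|H_n(\beta,v(\beta))\|\le C\en.
\]
Put $F_n(\beta)=G_n(\beta,v_n(\beta))$. By the implicit function theorem,
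\[
Dv=-(D_vH)^{-1}D_\beta H,\qquad DF=D_\beta G-D_vG\,(D_vH)^{-1}D_\beta H,
\]
evaluated at $(\beta,v(\beta))$, and the same formulas hold for $v_n$ and $F_n$. Lemma~\ref{l:unif} and \eqref{e:curv} now show that $v,v_n,F,F_n$ and $DF$ are $C$-Lipschitz on $\B(2r)$, and that
\begin{equation}\label{e:Fn}
\sup_{\B(2r)}\|F_n-F\|\le C\en,\qquad\sup_{\B(2r)}\|DF_n-DF\|\le C\sqrt{\en}.
\end{equation}

\paragraph{Step 2: the magnitude parameter.} Letting $\beta\to\beta_0$ in \eqref{e:mono} gives $u^\top DF(\beta_0)u\ge\alpha\|u\|^2$. Since $DF$ is Lipschitz, \eqref{e:Fn} yields a constant $r_0\in(0,r]$ such that
\begin{equation}\label{e:loc}
u^\top DF_n(\beta)u\ge\tfrac\alpha2\|u\|^2\qquad\text{whenever }\|\beta-\beta_0\|\le r_0.
\end{equation}
Throughout $\B(2r)$ we also have
\[
\langle F_n(\beta),\beta-\beta_0\rangle\ge\alpha\|\beta-\beta_0\|^2-C\en\|\beta-\beta_0\|.
\]
The right side is positive when $\|\beta-\beta_0\|=r_0$. By Brouwer's theorem, a continuous field that points outward on a sphere has a zero inside it. Call such a zero $\widehat\beta$. The same inequality gives $\|\widehat\beta-\beta_0\|\le C\en$.

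We claim that
\begin{equation}\label{e:monon}
\langle F_n(\beta),\beta-\widehat\beta\rangle\ge\tfrac\alpha8\|\beta-\widehat\beta\|^2\qquad\text{for all }\beta\in\B(2r).
\end{equation}
If $\|\beta-\beta_0\|\le r_0$, integrate \eqref{e:loc} along the segment from $\widehat\beta$ to $\beta$. Otherwise $\|\beta-\widehat\beta\|\le2\|\beta-\beta_0\|$, and the left side is at least $\alpha\|\beta-\beta_0\|^2-C\en\ge\frac\alpha2\|\beta-\beta_0\|^2$. This proves the claim. So $\widehat\beta$ is the only zero of $F_n$ in $\B(2r)$, and we set $\widehat v=v_n(\widehat\beta)$.

\paragraph{Step 3: the occurrence parameter.} Steps 1 and 2 give $\|\widehat v-v(\beta_0)\|\le C\en$. Since $J(\beta_0,v(\beta_0),\theta_0)=0$, it follows that $\|J_n(\widehat\beta,\widehat v,\theta_0)\|\le C\en$. For $\theta\in\B(2r)$, strong monotonicity gives
\[
\langle J_n(\widehat\beta,\widehat v,\theta),\theta-\theta_0\rangle\ge c\|\theta-\theta_0\|^2-C\en\|\theta-\theta_0\|.
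\]
The map $J_n(\widehat\beta,\widehat v,\cdot)$ is the gradient of a convex function. Apply Lemma~\ref{l:zero} on the ball of radius $2C\en/c\le r$ about $\theta_0$. There is exactly one zero $\widehat\theta$ in $\R^p$, and it lies in this ball. \qed

\subsection{Proof of Theorem \ref{t:alg}}
First, $v^t$ stays in $\B(R)$ for small $\eta$. If $\|v^t\|\le R/2$, the step has length at most $C\eta\le R/2$. If $R/2\le\|v^t\|\le R$, then \eqref{e:coern} gives $\|v^{t+1}\|^2\le\|v^t\|^2-c\eta+C\eta^2\le R^2$.

Next, suppose that $\langle\Phi(y),y-y_*\rangle\ge a\|y-y_*\|^2$ and $\|\Phi(y)\|\le M\|y-y_*\|$. Expanding the square shows that
\[
\|y-\eta'\Phi(y)-y_*\|\le(1-a\eta'/2)\|y-y_*\|\qquad\text{for }0<\eta'\le a/M^2.
\]
We apply this to $\rho_nF_n$, using \eqref{e:monon}, and to $\rho_nH_n(\beta^t,\cdot)$ and $J_n(\widehat\beta,\widehat v,\cdot)$. Write
\[
d_t=\|\beta^t-\widehat\beta\|,\qquad e_t=\|v^t-v_n(\beta^t)\|,\qquad h_t=\|\theta^t-\widehat\theta\|.
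\]
The Lipschitz bounds give $\|G_n(\beta^t,v^t)-F_n(\beta^t)\|\le Ce_t$ and $\|v^t-\widehat v\|\le C(d_t+e_t)$. They also give
\[
\|v_n(\beta^{t+1})-v_n(\beta^t)\|\le C\|\beta^{t+1}-\beta^t\|\le C\eta^2(d_t+e_t).
\]
Projections are nonexpansive, so for some constants $c_1,C_1$,
\begin{align*}
d_{t+1}&\le(1-c_1\eta^2)d_t+C_1\eta^2e_t,\\
e_{t+1}&\le(1-c_1\eta)e_t+C_1\eta^2(d_t+e_t),\\
h_{t+1}&\le(1-c_1\eta)h_t+C_1\eta(d_t+e_t).
\end{align*}
Let $W_t=d_t+c_1e_t/(2C_1)$ and $\varrho=1-c_1\eta^2/2$. For small $\eta$, the first two inequalities give
\[
W_{t+1}\le\varrho\,d_t+\Big(1-c_1\eta+C_1\eta^2+\frac{2C_1^2\eta^2}{c_1}\Big)\frac{c_1e_t}{2C_1}\le\varrho W_t.
\]
Hence $d_t+e_t\le C_2\varrho^t$ for a constant $C_2$. Since $\varrho-(1-c_1\eta)\ge c_1\eta/2$, induction in the third inequality gives $h_t\le\max(4r,2C_1C_2/c_1)\varrho^t$. \qed

\subsection{Proof of Theorem \ref{t:low}}
Set $\beta_0=0$, and let $Q_\theta$ be the law of the sample. Given $\x$, the indicator of $Z>0$ is Bernoulli with mean $\phi_0\sigma(\x^\top\theta)$, and the law of $Z$ given $Z>0$ does not depend on $\theta$. This Bernoulli law is a mixture of $\mathrm{Ber}(\sigma(\x^\top\theta))$, with weight $\phi_0$, and a point mass at zero. Convexity of the Kullback--Leibler divergence and $\sigma'\le1/4$ give
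\[
\mathrm{KL}(Q_\theta,Q_{\theta'})\le M\|\theta-\theta'\|^2,\qquad M=n\phi_0K^2/8.
\]

We use two standard testing bounds \citep[Chapter 2]{Ts}. For two hypotheses at divergence at most $y$, the larger error probability is at least $e^{-y}/4$. For $m$ hypotheses with pairwise divergences at most $y$, the largest error probability is at least $1-(y+\log2)/\log m$.

Apply the first bound to $\theta=0$ and a vector of norm $a=r\wedge\sqrt{\log(1/(4\delta))/M}$. At one of these points, the estimation error is at least $a/2$ with probability at least $\delta$.

Next let $a'=r\wedge\sqrt{p/(16M)}$. By a volume comparison, $\B(a')$ contains an $a'/4$-separated set of at least $4^p$ points. Their pairwise divergences are at most $p/4$. By the second bound, at one of them the error is at least $a'/8$ with probability at least $1/4$.

Take the larger of the two lower bounds, and use $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. \qed

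\subsection{Proof of Theorem \ref{t:mle}}
Write $s_0=\x^\top\beta_0$, $b_0=\x^\top\theta_0$, $d=s-s_0$, $\xi=Ze^{-s_0}$ and $\Rc(\omega)=P\ell_\omega$. Given $\x$, the variable $\xi$ has density $\sigma(b_0)e^{-y}\Gamma(ye^{s_0})$ on $y>0$. Concavity and monotonicity give $\Gamma(ay)\le\max(1,a)\Gamma(y)$ for $a,y>0$. Since $\Gamma(1)\le2\gamma$, we obtain
\begin{equation}\label{e:xi}
\E[U\xi^j|\x]\le4\gamma e^{|s_0|}(j+1)!\qquad(j\ge0).
\end{equation}

\paragraph{Step 1: growth of the risk.} Let $p_\omega(z)=\sigma(b)g(z|\x;\beta)$. The Kullback--Leibler divergence dominates the squared Hellinger distance, so
\[
\Rc(\omega)-\Rc(\omega_0)\ge\E\int_0^1\big(\sqrt{p_\omega(z)}-\sqrt{p_{\omega_0}(z)}\big)^2\Gamma(z)\,dz.
\]
We have $\log(p_\omega/p_{\omega_0})=a_0+a_1z$, where $a_0=\log\{\sigma(b)/\sigma(b_0)\}-d$ and $a_1=e^{-s_0}-e^{-s}$. On the bulk of $(\beta,\theta,\beta_0,\theta_0)$, both $p_\omega$ and $p_{\omega_0}$ exceed $c$ on $(0,1]$. There the integral is at least
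\[
c\int_0^1(a_0+a_1z)^2\Gamma(z)\,dz\ge c\gamma(a_0^2+a_1^2)\ge c\gamma\{d^2+(b-b_0)^2\}.
\]
The first inequality holds because the density $\Gamma/\gamma\le2$ on $(0,1]$ has variance at least $1/48$. Lemma~\ref{l:bulk} now gives
\begin{equation}\label{e:grow}
\Rc(\omega)-\Rc(\omega_0)\ge c\gamma\|\omega-\omega_0\|^2\qquad\text{on }\B(2r)^2.
\end{equation}

\paragraph{Step 2: a truncated lower bound.} The last term in \eqref{e:loss} is $\xi e^{-d}$. Denote the sum of the other terms by $\ell^\circ_\omega$, and put $\psi(d)=e^{-d}-1+d$. For a constant $L\ge1$, define $\psi_L$ by $\psi_L(0)=\psi_L'(0)=0$ and $\psi_L''(d)=e^{-d}\ind\{|d|\le L\}$ almost everywhere. Then $\psi_L'$ is bounded and Lipschitz, and
\[
0\le\xi\psi(d)-(\xi\wedge L)\psi_L(d)\le L^{-1}(\xi^2+\xi|d|)\,d^2e^{|d|}.
\]
By \eqref{e:xi} and \eqref{e:mom}, the right side has mean at most $C\gamma\|\beta-\beta_0\|^2/L$. Fix $L$ so that this is at most half of the lower bound in \eqref{e:grow}. We may assume that $\en^{-2}\ge L$. Set
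\[
\bar\xi=\xi\wedge\en^{-2},\qquad f_\omega=\ell^\circ_\omega-\ell^\circ_{\omega_0}+(\xi\wedge L)\psi_L(d).
\]
Since $e^{-d}-1\ge-1$, we have the pointwise bound
\begin{equation}\label{e:point}
\ell_\omega-\ell_{\omega_0}\ge f_\omega-\bar\xi d-(\xi-\bar\xi).
\end{equation}
Since $0\le\xi-\bar\xi\le\en^2\xi^2$, we also have
\begin{equation}\label{e:mean}
\begin{split}
P(f_\omega-\bar\xi d)&=\Rc(\omega)-\Rc(\omega_0)-P\{\xi\psi(d)-(\xi\wedge L)\psi_L(d)\}+P\{(\xi-\bar\xi)d\}\\
&\ge c\gamma\|\omega-\omega_0\|^2-C\gamma\en^2.
\end{split}
\end{equation}

\paragraph{Step 3: deviations of $f_\omega$.} Let $S(y)=\log(1+e^y)$ and $a=s+\log\lambda$. Then
\[
-\log\{1-\sigma(a)\sigma(b)\}=S(a)-S(a-S(b)).
\]
The first and second partial derivatives of this function are bounded by $2\sigma(a)$, and $\sigma(a)\le4\gamma e^{|s|}$ by \eqref{e:lam}. Write $\nabla f_\omega=(\varphi_1\x,\varphi_2\x)$, and let $a',s'$ correspond to a second parameter $\omega'$. On the segment from $\omega$ to $\omega'$, the functions $\varphi_1,\varphi_2$ are bounded by $CV$ and are $CV$-Lipschitz in $(s,b)$, where
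\[
V=\max\{U,\sigma(a),\sigma(a')\}\le1,\qquad \E[V|\x]\le C\gamma\big(e^{|s_0|}+e^{|s|}+e^{|s'|}\big).
\]
For unit $u,u'$, Cauchy--Schwarz, \eqref{e:mom} and $(2j)!\le4^j(j!)^2$ give $\E[V^j|\x^\top u|^j|\x^\top u'|^j]\le j!\gamma C^j$. The same bound holds with one linear factor omitted. Hence Lemma~\ref{l:chain} applies to the directional derivatives of $f_\omega$, with $\rho=\gamma$. Integrating from $\omega_0$, where $f_{\omega_0}=0$, we get with probability at least $1-e^{-\tau}$
\begin{equation}\label{e:dev}
|(P_n-P)f_\omega|\le C\gamma\en\|\omega-\omega_0\|\qquad\text{for all }\omega\in\B(2r)^2.
\end{equation}

\paragraph{Step 4: the remaining terms.} Let $\chi=\xi\wedge(\en^2\xi^2)$. For $j\ge1$ we have $\chi^j\le\en^2\xi^{j+1}$, so \eqref{e:xi} gives $P\chi^j\le j!\gamma\en^2C^j$. By \eqref{e:bern}, $P_n\chi\le C\gamma\en^2$ with probability at least $1-2e^{-\tau}$. Both $\xi-\bar\xi$ and $\en^2\bar\xi^2$ are at most $\chi$. On this event, therefore,
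\begin{equation}\label{e:tail}
P_n(\xi-\bar\xi)\le C\gamma\en^2,\qquad P_n\bar\xi^2\le C\gamma.
\end{equation}

Given $\xi=y>0$, the density of $\x$ relative to its marginal law is proportional to $\sigma(b_0)\Gamma(ye^{s_0})/\Gamma(y)$. The ratio $\Gamma(ye^{s_0})/\Gamma(y)$ lies between $e^{-|s_0|}$ and $e^{|s_0|}$, so the normalized density is at most $Ce^{|s_0|}$. By Cauchy--Schwarz, $\E[\exp\{(\x^\top u)^2/(2K^2)\}\,|\,\xi]\le C$ on $\{\xi>0\}$ for unit $u$. In particular, $\bar\x=\E[\x|\xi]$ has norm at most $C$ there.

Conditionally on $\xi_1,\ldots,\xi_n$, each unit projection of $P_n\{\bar\xi(\x-\bar\x)\}$ is thus centered and sub-Gaussian, with variance proxy $CP_n\bar\xi^2/n$. A union bound over a $1/2$-net of the sphere, of size at most $5^p$, bounds its norm by $C\{(p+\tau)P_n\bar\xi^2/n\}^{1/2}$ with probability at least $1-e^{-\tau}$. By \eqref{e:xi}, Lemma~\ref{l:chain} also applies to $\bar\xi\,\bar\x^\top u$, $u\in\B(1)$, with $\rho=\gamma$. Together with \eqref{e:tail}, these bounds give
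\begin{equation}\label{e:lin}
\|(P_n-P)(\bar\xi\x)\|\le C\gamma\en.
\end{equation}

Combining \eqref{e:point}--\eqref{e:lin}, with probability at least $1-\delta$ we have
\[
\Ln(\omega)-\Ln(\omega_0)\ge\gamma\big(c\|\omega-\omega_0\|^2-C\en\|\omega-\omega_0\|-C\en^2\big)
\]
for all $\omega\in\B(2r)^2$. The right side is positive once $\|\omega-\omega_0\|$ exceeds a constant multiple of $\en$. \qed

\subsection{Proof of Theorem \ref{t:spur}}
In this proof $p$ is fixed, and constants may depend on the whole construction. Let $\mu=(8-\sqrt{46})/6\approx0.203$, so that $6\mu^2-16\mu+3=0$. With $\mathbf e_j$ the standard basis vectors, take
\[
\beta_0=(\log\mu)\mathbf e_1,\qquad\theta_0=L\mathbf e_1+\mathbf e_2,\qquad\x=\x^\circ+\epsilon\mathbf g.
\]
Here $\x^\circ$ is uniform on $\{-1,1\}^p$ and $\mathbf g$ is an independent standard Gaussian vector. For $\epsilon>0$, the design and the parameters have the required properties.

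As $\lambda\downarrow0$, we have $\Gamma(y)/\lambda\uparrow y$. Therefore $\E[U|\x]/\lambda\uparrow\sigma(b_0)e^{s_0}$ and $\E[Z|\x]/\lambda\uparrow2\sigma(b_0)e^{2s_0}$. Also, $-\lambda^{-1}\log\{1-\sigma(s+\log\lambda)\sigma(b)\}$ lies in $[0,e^s]$ and tends to $e^s\sigma(b)$, locally uniformly. By dominated convergence, uniformly for $\omega$ in compact sets,
\[
\Rc(\omega)/\lambda\longrightarrow\Rc_{L,\epsilon}(\omega):=\E\big[e^s\sigma(b)+\sigma(b_0)e^{s_0}\{2e^{s_0-s}+s-\log\sigma(b)\}\big].
\]
In the same sense, $\Rc_{L,\epsilon}\to\Rc_{L,0}$ as $\epsilon\to0$, and $\Rc_{L,0}\to\Rc_*$ as $L\to\infty$. With $\x=\x^\circ$, the limit is
\[
\Rc_*(\omega)=\E\big[e^s\sigma(b)+\ind\{x_1=1\}\,\mu\{2\mu e^{-s}+s-\log\sigma(b)\}\big].
\]

We exhibit a strict local minimizer of $\Rc_*$. For $\beta=y\mathbf e_1$ and $\theta=\sigma^{-1}(q)\mathbf e_1$,
\[
2\Rc_*=f(y,q):=qe^y+(1-q+2\mu^2)e^{-y}+\mu y-\mu\log q.
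\]
At $y=\log2$ and $q=2\mu/3$, direct differentiation gives
\[
\partial_yf=-\frac{6\mu^2-16\mu+3}{6}=0,\qquad \partial_qf=\frac32-\frac\mu q=0,\qquad
\nabla^2f=\begin{pmatrix}11\mu/3&5/2\\5/2&9/(4\mu)\end{pmatrix}.
\]
This matrix has positive diagonal and determinant $2$, so it is positive definite.

Let $\omega_*$ be the corresponding point of $\R^{2p}$. At $\omega_*$, the derivatives in $(s,b)$ of the integrand of $\Rc_*$ depend only on $x_1$. The other coordinates of $\x$ are independent and centered, so the full gradient vanishes. For the same reason the Hessian is block diagonal, with one $2\times2$ block for each coordinate of $\x$. Since $x_j^2=1$, all blocks equal the first, which is congruent to $\nabla^2f/2$. Thus $\omega_*$ is a strict local minimizer.

Choose a closed ball $\mathcal U$ centered at $\omega_*$, of radius at most one, such that $\min_{\partial\mathcal U}\Rc_*>\Rc_*(\omega_*)$. This strict inequality survives small uniform perturbations on $\mathcal U$. Choosing first $L\ge2$ large and then $\epsilon>0$ small, we find that it holds for $\Rc$ whenever $\lambda$ is sufficiently small. For such $\lambda$, the loss is continuous in $\omega$ and has an integrable envelope on $\mathcal U$. By the uniform law of large numbers, the inequality holds for $\Ln$ with probability tending to one. On that event, $\Ln$ has a local minimizer $\omega$ in the interior of $\mathcal U$.

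Finally, $\|\omega_*\|<3$ and $\|\omega_*-\omega_0\|\ge\log(2/\mu)>2$. Hence $\|\omega\|<4\le2\|\omega_0\|$ and $\|\omega-\omega_0\|>1$. \qed

\end{document}
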